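# Jamming Without Coordination in Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much damage adversarial sensors can do when they share no randomness. A unit Gaussian source is observed, in independent Gaussian noise of variance $\beta^2$, by $M$ transmitters and $K\le M$ adversaries of equal average power. All of them use a coherent Gaussian multiple access channel once per source symbol. The transmitters share an unlimited secret key with the receiver and commit to a code, the adversaries respond, and the receiver knows all mappings. Earlier work has uncoordinated adversaries send independent noise, which gives distortion of order $1/M$. We show that for long blocks the minimax mean squared error, over all codes and attacks, is
$$\frac1M+\frac{(K/M)^{2+\beta^2}}{\sqrt{\log(eM/K)}}$$
up to factors that depend only on $\beta$ and the power. The adversaries attain this by using the source in place of common randomness. The defender attains it by a secret rotation and nonlinear interference cancellation. If the adversaries must meet their power limit in every block and $\beta\le1$, there is instead a threshold at $K$ of order $\beta M$. Against zero-delay transmitters, coordination is worth at most a constant factor. We also determine the order of the distortion for unequal adversarial powers and arbitrary coalitions.

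## I. Introduction

In many cyber-physical systems, sensors report to an estimator over a shared wireless medium. When $M$ identical sensors observe a Gaussian source and the channel adds their signals, uncoded transmission is optimal and the distortion decays as $1/M$ [3]. The same addition serves an attacker, since captured sensors that send a common waveform also combine coherently.

Akyol, Rose, Başar and Langbort [1], building on [2] and on the jamming game of [4], studied this conflict in terms of *coordination*, the ability to share a secret random sequence. Against coordinated transmitters, $K$ coordinated adversaries send identical Gaussian noise and cause distortion of order $1/M+K^2/M^2$. For adversaries that cannot coordinate, [1, Corollary 1 and Theorem 3] takes the attack to be independent noise. The jamming power is then proportional to $K$, and the $1/M$ law holds for every $K\le M$.

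Uncoordinated adversaries do have something in common, however: they all observe the source. *Can they use it in place of a shared random sequence?* There are two obstacles. Noisy observations do not yield even one reliably common bit [10]. Also, whatever the adversaries send coherently is a function of the source, and a receiver that knows this function may cancel it or learn from it.

We answer the question up to constant factors, for long blocks and a receiver that knows the adversarial mappings. For identical sensors, average power constraints, $K\le M$ and $q=2+\beta^2$, the results compare as follows.

| Adversaries | Order of distortion | Largest order of $K$ with the $1/M$ law |
|---|---|---|
| Restricted to independent noise [1] | $1/M$ | $M$ |
| Coordinated [1] | $1/M+K^2/M^2$ | $\sqrt M$ |
| Uncoordinated (Theorem 1) | $1/M+(K/M)^q/\sqrt{\log(eM/K)}$ | $M^{1-1/q}(\log M)^{1/(2q)}$ |
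| Uncoordinated, against zero-delay codes (Theorem 3) | $1/M+K^2/M^2$ | $\sqrt M$ |

Thus independent noise can understate the damage by a factor of order $M$. Zero-delay codes, including the random sign flips of [1], can be suboptimal by a power of $M$.

Work on correlated jamming [4]–[6] concerns a single jammer. The value of common randomness to a team in a zero-sum game is studied in [7]–[9]. We know of no earlier determination of that value for this network that allows general attacks.

Several ingredients come from elsewhere. Hypercontractivity was used in [11] to limit agreement on rare events. Our tail bound combines Nelson's theorem [15] with the inequality of Eldan and Lee [16], as sharpened by Lehec [17]. Fyodorov [12] analyzed Gaussian random fields as encryption maps by the replica method. Here such fields serve as jamming maps, and we prove a bound that holds against every code. Revealing a random matrix one vector at a time is a standard device [13], [14]. The main new tool is a dimension-free sampling lemma (Appendix C), which lets the receiver cancel an arbitrary measurable attack by simulating it.

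Section II gives the model. Sections III and IV treat the symmetric and asymmetric scenarios, and Section V concludes. The lemmas are stated and proved in the appendices.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$, and logarithms are natural. A standard Gaussian vector has law $\mathcal N(0,I)$. The positive constants $c,C$ depend only on $\beta$ and the transmitter power $P$, and may change from line to line. The symbol $o(1)$ refers to block length $N\to\infty$ with all other parameters fixed. We set
$$q=2+\beta^2,\qquad \rho=(1+\beta^2)^{-1/2},\qquad 
\psi(x)=\begin{cases}x^q/\sqrt{\log(e/x)},&0<x\le1,\\ 1,&x>1.\end{cases}$$
Note that $q=1+\rho^{-2}$. Multiplying $x$ by a constant changes $\psi(x)$ by at most a constant factor.

### B. Problem Formulation

The source $S$ is standard Gaussian in $\mathbb R^N$. As in [1, eq. (1)], sensor $j$ observes $U_j=S+\beta W_j$, where $\beta>0$. The channel output is
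$$Y=\sum_{m=1}^{M}X_m+\sum_{k=M+1}^{M+K}X_k+Z .$$
The vectors $S,W_j,Z$ are independent standard Gaussians. Channel gains are absorbed into the powers. The index $m$ refers to transmitters and $k$ to adversaries.

A *code* consists of a key $\gamma$ of arbitrary distribution and Borel maps $X_m=g_m(U_m,\gamma)$ with $\mathbb E|X_m|^2\le NP$. We write $X=\sum_mX_m$, so that $\mathbb E|X|^2\le NM^2P$.

The adversaries are partitioned into *coalitions*. The members of a coalition share a random seed. The seeds of different coalitions, the key and the Gaussian vectors above are independent. An *attack* consists of the seed distributions and Borel maps $X_k=g_k(U_k,\theta_k)$ with $\mathbb E|X_k|^2\le NP_k$, where $P_k>0$ and $\theta_k$ is the seed held by sensor $k$. Put
$$H=\sum_k\sqrt{P_k},\qquad Q=\sum_{\text{coalitions }\mathcal C}\Big(\sum_{k\in\mathcal C}\sqrt{P_k}\Big)^2 .$$

**Game model:** The transmitters announce a code, and the adversaries then choose an attack. The receiver knows the key and all strategies, but not the realized seeds. The distortion and the value are
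$$D=\frac1N\mathbb E\big|S-\mathbb E[S\mid Y,\gamma]\big|^2,\qquad J_N=\inf_{\text{codes}}\ \sup_{\text{attacks}}D .$$
We write $J\asymp y$ if $cy\le\liminf_N J_N\le\limsup_N J_N\le Cy$.

This informed receiver is the one described in [1, Sec. II-B]. The formal upper value in [1] instead fixes the receiver before the attack. Under that order, the adversaries could write a noise realization into their mappings and would need no seed.

We use two elementary facts.

**(F1)** $J_N\ge\beta^2/(\beta^2+M)\ge c/M$. To see this, let the adversaries be silent and give the receiver every $U_m$.

**(F2)** Projecting an estimate onto the ball of radius $2\sqrt N$ adds at most $o(1)$ to its distortion. Its normalized loss is then at most $(2+|S|/\sqrt N)^2$, which tends to $9$ in $L^1$. So an event of probability $\varepsilon$ contributes at most $9\varepsilon+o(1)$. In particular, altering $Y$ on such an event changes $D$ by at most $9\varepsilon+o(1)$.

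## III. The Symmetric Scenario

**Assumption 1.** Every adversary has power $P_k=P$ and forms a coalition by itself. Thus $H=K\sqrt P$ and $Q=KP$.

Our attacks are built from a random field $G:\mathbb R^n\to\mathbb R^N$. Its coordinates are independent, smooth, centered Gaussian fields with covariance
$$\exp\big(-|u-u'|^2/(2n\delta^2)\big),\qquad 0<\delta\le1 . \tag{1}$$
Let $\widetilde G=G\,\mathbf 1\{|G|^2\le2N\}$. The randomness of $G$ serves only to show that a good realization exists. That realization is fixed and known to the receiver.

### A. Problem Setting I

We first place no further restriction on either player. In the attack below, the adversaries use one source symbol as a noisy common trigger, and spend their energy on the rare blocks in which it appears large.

**Theorem 1.** *Under Assumption 1, for all $1\le K\le M$,*
$$J\asymp\frac1M+\frac{(K/M)^{2+\beta^2}}{\sqrt{\log(eM/K)}} .$$
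*The upper bound is attained by $X_m=\rho\sqrt P\,OU_m$, where the key $O$ is a uniformly random orthogonal matrix. The lower bound is attained by attacks in which all adversaries use the same deterministic map.*

*Proof. Upper bound.* Let $a=M\rho\sqrt P$. By Lemma 2 (Appendix B), for every attack there is a function $\varphi\ge0$ with $\mathbb E\varphi(U_1)^2\le K^2P$ such that
$$D\le \frac CM+9\,\mathbb P\big(\mathbb E[\varphi(U_1)\mid S]>\beta a/32\big)+o(1),$$
uniformly over attacks. By Lemma 4 (Appendix D), the probability is at most $C\psi(K/M)$.

*Lower bound.* Put $\Lambda=M/K$. If $K<\Lambda^{\beta^2}$, then
$$\psi(K/M)\le\Lambda^{-q}<K/M^2\le1/M,$$
and (F1) suffices. Assume from now on that $K\ge\Lambda^{\beta^2}$.

Set $\delta^2=1/200$, $A^2=1000M^2P$ and $C_1=\sqrt{2000}\,e^{200\beta^2}$. Define $s>0$, $\lambda$ and the trigger function $t$ by
$$e^{s^2/(2q)}=2C_1\Lambda,\qquad \lambda=\frac{\rho s}{1+\rho^2},\qquad t(u)=e^{\lambda\rho u-\lambda^2}.$$
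Fix a coordinate $i$, and let $U_k^{-i}\in\mathbb R^{N-1}$ be $U_k$ with that coordinate deleted. The attack is
$$X_k=\tau_k\,\widetilde G(U_k^{-i}),\qquad \tau_k=\sqrt{P/2}\;t_k,\qquad t_k=t(U_k(i)). \tag{2}$$
Since $\rho U_k(i)$ is standard Gaussian, $\mathbb Et_k^2=1$. Hence (2) meets the power constraint for every realization of $G$.

Given $S(i)=s$, the $t_k$ are independent, and
$$\mathbb E[t_k\mid S(i)=s]=e^{\lambda\rho s-\lambda^2(1+\rho^2)/2}=2C_1\Lambda ,$$
$$\frac{\mathbb E[t_k^2\mid S(i)=s]}{\mathbb E[t_k\mid S(i)=s]^2}=e^{\lambda^2(1-\rho^2)}=(2C_1\Lambda)^{2\beta^2/q}\le C\Lambda^{\beta^2}\le CK. \tag{3}$$
Thus $\sum_kt_k$ has conditional mean $2C_1M$, and its conditional second moment is at most $C$ times the squared mean. By the Paley–Zygmund inequality, $\sum_kt_k\ge C_1M$ with conditional probability at least $c$. By monotonicity, the same holds given any larger value of $S(i)$. Moreover,
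$$\mathbb P(S(i)\ge s)\ge ce^{-s^2/2}/s\ge c\,\psi(K/M).$$
So for a large $R$ independent of $N$, the event
$$E_i=\Big\{C_1M\le\sum_kt(U_k(i))\le R\Big\}$$
has probability $p\ge c\,\psi(K/M)$. On $E_i$ we have $e^{-\beta^2/\delta^2}\sum_k\tau_k\ge A$.

Now fix any code. Give the receiver $S(i)$, all $W_k(i)$ and all the transmitters' sensing noises. Given these and the key, $X$ is a function of $S^{-i}$ and the $\tau_k$ are constants. By Lemma 1 (Appendix A), the distortion averaged over $G$ is at least
$$\mathbb E\Big[\mathbf 1_{E_i}\Big(\tfrac1{24}-\tfrac1{200}-9\cdot\mathbf 1\{|X|>A\sqrt N\}\Big)\Big]-o(1).$$

Finally, average over $i$. The events $E_i$ are independent, so $N^{-1}\sum_i\mathbf 1_{E_i}$ has mean $p$ and variance at most $1/N$. Also $\mathbb P(|X|>A\sqrt N)\le1/1000$. The average is therefore at least $p/40-o(1)$, uniformly over codes. Some $i$ and some realization of $G$ do at least as well. ∎

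**Corollary 1 (Value of Coordination).** *Under Assumption 1, fix $\beta,P$ and let $M\to\infty$ with $K\le M$. The value is of order $1/M$ if and only if*
$$K=O\big(M^{1-1/q}(\log M)^{1/(2q)}\big).$$

*Proof.* Solve $\psi(K/M)=O(1/M)$ for $K$. ∎

**Remark 1.** When $\beta=1$, the network tolerates about $M^{2/3}$ uncoordinated adversaries, compared with $M^{1/2}$ coordinated ones. Coordination does help the attacker, as [1, Corollary 1] asserts, by an unbounded factor when $\sqrt M\ll K\ll M$. The cost computed there for uncoordinated adversaries, however, is not the value of the game.

**Remark 2.** It matters that the transmitters move first. Suppose the attack were announced first and $K\le M/2$. Then $K$ transmitters could apply the maps $-g_k$ to their own observations, with independent seeds, while the others send uncoded. Given $S$, the resulting $K$ differences are independent and centered, so their total energy is at most $2NKP$. The distortion would be $O(1/M)$.

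### B. Problem Setting II

The trigger relies on the power constraint being an expectation, as it is in [1]. We now impose the *per-block constraint* $|X_k|^2\le NP_k$ almost surely on each adversary, and denote the value by $J_N^{\rm b}$.

**Theorem 2.** *There is an absolute constant $C_0$ such that, under Assumption 1 and for $0<\beta\le1$:*

1. *If $K\le\beta M/46$, then $J^{\rm b}\asymp1/M$.*
2. *If $K\ge C_0\beta M$, then $\displaystyle\liminf_NJ^{\rm b}_N\ge\frac1{400}\cdot\frac{K^2}{M^2+K^2}$.*

*Proof.* In the first case, the function in Lemma 2 satisfies $\varphi\le K\sqrt P\le\beta a/32$. The probability in that lemma is zero, and (F1) gives the matching lower bound.

In the second case, use $X_k=\sqrt{P/2}\,\widetilde G(U_k)$, which meets the per-block constraint. Condition on the key and the transmitters' noises. Apply Lemma 1 with $A^2$ equal to the conditional mean of $|X|^2/N$. The bound is convex and decreasing in $A^2$, so Jensen's inequality gives, for some realization of $G$,
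$$D\ge\frac{b^2}{12(M^2P+b^2)}-\delta^2-o(1),\qquad b^2=\tfrac12e^{-2\beta^2/\delta^2}K^2P. \tag{4}$$

Let $\kappa=K^2/(M^2+K^2)$. If $\beta^2\le\kappa/400$, take $\delta^2=\kappa/400$. Then (4) is at least $\kappa(e^{-2}/24-1/400)-o(1)$, which suffices.

Otherwise, for $C_0\ge29$ we must have $K>M$, because $K\le M$ would give $\kappa\ge C_0^2\beta^2/2\ge400\beta^2$. Hence $\kappa>1/2$, $\beta>1/29$ and $K\ge C_0M/29$. Take $\delta^2=1/200$. For a large absolute $C_0$ we have $b^2\ge M^2P$, and (4) is at least $1/24-1/200-o(1)$. ∎

**Remark 3.** Below the threshold, the adversaries do not change the order of the distortion. Above it, they cause the full $K^2/(M^2+K^2)$ term of coordinated jamming, up to an absolute factor. More accurate sensors lower the threshold, because captured sensors then agree better.

### C. Problem Setting III

We now restrict the transmitters to *zero-delay* codes, $X_m(i)=g_{m,i}(U_m(i),\gamma)$. The maps may be nonlinear and time-varying, and the receiver remains unrestricted. Denote the value by $J_N^0$.

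**Theorem 3.** *Under Assumption 1, for $1\le K\le M$ and with either adversarial power constraint,*
$$J^0\asymp\frac1M+\frac{K^2}{M^2}.$$

*Proof.* For the upper bound, use the scheme of [1]: $X_m(i)=\rho\sqrt P\,\gamma(i)U_m(i)$ with fair signs $\gamma(i)$. With $a=M\rho\sqrt P$, the estimate $\gamma(i)Y(i)/a$ has distortion at most $\beta^2/M+(K^2P+1)/a^2$.

For the lower bound, put $\varepsilon=e^{-400\beta^2}K^2/(2M^2)$. Let $\mathcal I$ consist of the $\lfloor\varepsilon N\rfloor$ coordinates with the smallest $\mathbb EX(i)^2$. The average of $\mathbb EX(i)^2$ over $\mathcal I$ is at most $M^2P$.

The adversaries are silent outside $\mathcal I$. On $\mathcal I$ they send $\sqrt{P/(2\varepsilon)}\,\widetilde G(U_k|_{\mathcal I})$, where the field has input and output dimension $|\mathcal I|$ and $\delta^2=1/200$. This meets the per-block constraint.

Given the key, the outputs outside $\mathcal I$ are independent of the source and outputs on $\mathcal I$. The argument for (4) therefore applies on $\mathcal I$, now with $b^2=M^2P$. It gives $D\ge\varepsilon(1/24-1/200)-o(1)$. Combine this with (F1). ∎

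**Remark 4.** The rotation in Theorem 1 prevents this attack by hiding which channel uses carry which source symbols. Random signs do not hide this.

## IV. The Asymmetric Scenario

We now drop Assumption 1. The transmitters remain identical, and all sensors keep the same $\beta$. This covers the partially coordinated attacker of [1, Setting III] when all transmitters hold the key.

**Theorem 4.** *For all $M,K\ge1$, all average powers $P_k$ and every partition into coalitions,*
$$J\asymp\frac1M+\min\Big\{1,\frac Q{M^2}\Big\}+\psi\Big(\frac HM\Big).$$

*Proof.* The upper bound follows from Lemmas 2 and 4 and from $D\le1$. For the lower bound it suffices to obtain each term separately. The first is (F1).

For the second, let each coalition draw one standard Gaussian vector, which member $k$ sends with amplitude $\sqrt{P_k}$. Then $I(S;Y\mid\gamma)\le\frac N2\log(1+M^2P/Q)$. The Gaussian rate–distortion bound gives $D\ge Q/(Q+M^2P)$.

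For the third, put $\Lambda=\max\{1,M/H\}$ and $K_e=H^2/\sum_kP_k\ge1$. If $K_e<\Lambda^{\beta^2}$, then $\Lambda=M/H$ and
$$\psi(H/M)\le\Lambda^{-q}<\frac{\sum_kP_k}{M^2}\le\frac Q{M^2},$$
so the second term already dominates.

Otherwise use (2) with $\tau_k=\sqrt{P_k/2}\,t_k$ and $e^{s^2/(2q)}=2C_1(1+\sqrt P)\Lambda$. Given $S(i)=s$, the sum $\sum_k\sqrt{P_k}\,t_k$ has mean at least $2C_1M\sqrt P$. As in (3), its second moment is at most $1+C\Lambda^{\beta^2}/K_e\le C$ times its squared mean. So it exceeds $C_1M\sqrt P$ with conditional probability at least $c$, and then $e^{-\beta^2/\delta^2}\sum_k\tau_k\ge A$. The rest of the proof of Theorem 1 is unchanged. ∎

**Remark 5.** Suppose uncoordinated adversaries have a sum-power budget $P_A$. An equal split maximizes both $Q\le P_A$ and $H\le\sqrt{KP_A}$, so it is optimal up to a constant factor. Putting all the power on one sensor, as in [1, Theorem 4], can be far weaker in this game. For $K=P_A=M$, it gives distortion of order $1/M$, whereas the equal split gives a constant.

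## V. Discussion and Conclusion

Adversarial sensors can replace shared randomness by the source they are attacking. Under average power constraints, the price is a change of exponent from $2$ to $2+\beta^2$, together with a square root of a logarithm. The defender can impose this price with a secret rotation of long blocks, but not with any zero-delay code.

The results determine orders only, and the constants are far from optimized. The block length needed by the receiver comes from a compactness argument and is not explicit. It remains open whether the threshold in Theorem 2 is sharp, and how much key and delay Theorem 1 requires.

## Appendix A: Jamming with a Random Field

**Lemma 1.** *Fix $K$, $\delta\in(0,1]$ and $R<\infty$, and let $n\in\{N-1,N\}$. Let $S,W_1,\dots,W_K\in\mathbb R^n$ and $Z\in\mathbb R^N$ be standard Gaussian, let $G$ be as in (1), and let all of these be independent. Let $x:\mathbb R^n\to\mathbb R^N$ be Borel, let $\tau_k\ge0$ with $0<\sum_k\tau_k\le R$, and put*
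$$Y=x(S)+\sum_k\tau_k\widetilde G(S+\beta W_k)+Z,\qquad b=e^{-\beta^2/\delta^2}\sum_k\tau_k .$$
*If $\mathbb E|x(S)|^2\le NA^2$, then*
$$\frac1N\mathbb E\big|S-\mathbb E[S\mid Y,G]\big|^2\ge\frac{b^2}{12(A^2+b^2)}-\delta^2-o(1),$$
*uniformly in $x,A,\tau$. Without the assumption on $x$, the bound holds after subtracting $9\,\mathbb P(|x(S)|>A\sqrt N)$.*

*Proof.* The last statement follows from the first by (F2), on replacing $x$ by $x\mathbf 1\{|x|\le A\sqrt N\}$. Each $G(S+\beta W_k)$ is standard Gaussian, so (F2) also lets us replace $\widetilde G$ by $G$.

Reveal the $W_k$ to the receiver. With probability $1-o(1)$, they are linearly independent and $|W_k-W_l|^2\le4n$ for all $k,l$. Fix such values. Each coordinate of $F(s)=\sum_k\tau_kG(s+\beta W_k)$ has variance
$$v=\sum_{k,l}\tau_k\tau_l\,e^{-\beta^2|W_k-W_l|^2/(2n\delta^2)}\in[b^2,R^2].$$
If $\Delta$ is orthogonal to every $W_k$, then (1) gives
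$$F(s+\Delta)-F(s)\sim\mathcal N\Big(0,\ 2v\big(1-e^{-|\Delta|^2/(2n\delta^2)}\big)I\Big). \tag{5}$$

Let $nd$ be the minimum mean squared error for these $W_k$. Let $T=S+\delta Z'$, where $Z'$ is a fresh standard Gaussian. Since Gaussians maximize entropy for a given second moment,
$$I(T;Y\mid G)\ge-\frac n2\log(d+\delta^2),\qquad h(Y\mid G)\le\frac N2\log\big(2\pi e(A^2+v+1)\big). \tag{6}$$

We next bound $h(Y\mid T,G)$ from below. Let $\Pi$ project onto the span of the $W_k$, and let $p$ be the conditional density of $Y$ given $(T,\Pi S,G)$. Conditioning and Jensen's inequality give
$$h(Y\mid T,G)\ge-\log\mathbb E\,p(Y).$$

Let $S'$ be a conditionally independent copy of $S$ given $(T,\Pi S)$. Then $\mathbb Ep(Y)$ is the expected value of the $\mathcal N(0,2I)$ density at $x(S)-x(S')+F(S)-F(S')$. The difference $S-S'$ is a centered Gaussian on $\ker\Pi$, with variance $2\delta^2/(1+\delta^2)\ge\delta^2$ in each direction.

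Average over $G$ first, using (5) and the fact that a centered Gaussian density is largest at zero. This removes $x$ and gives
$$\mathbb Ep(Y)\le\mathbb E\Big[4\pi\big(1+v(1-e^{-\chi/2})\big)\Big]^{-N/2},$$
where $n\chi$ is chi-square with $n-K$ degrees of freedom.

Put $\ell=n-K-1$. The quantity $1+v(1-e^{-\chi/2})$ is at least $1$, and also at least $(1+v)\min\{\chi,1\}/3$. By Stirling's formula,
$$\mathbb E\chi^{-\ell/2}=\frac{(n/2)^{\ell/2}\sqrt\pi}{\Gamma((\ell+1)/2)}=e^{N/2+o(N)} .$$
Consequently,
$$\mathbb Ep(Y)\le(4\pi)^{-N/2}\Big(\frac3{1+v}\Big)^{\ell/2}\big(1+\mathbb E\chi^{-\ell/2}\big)=\Big(\frac{3e}{4\pi(1+v)}\Big)^{N/2}e^{o(N)}.$$
Together with (6), this yields
$$-\frac n2\log(d+\delta^2)\le\frac N2\log\Big(\frac{3e^2}2\cdot\frac{A^2+v+1}{v+1}\Big)+o(N).$$
The claim follows because $3e^2/2<12$, $v\ge b^2$, and $y^{N/n}\to y$ uniformly on $[0,1]$. ∎

## Appendix B: The Canceling Receiver

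**Lemma 2.** *Let $X_m=\rho\sqrt P\,OU_m$, where $O$ is uniform on the orthogonal group. Put $a=M\rho\sqrt P$, and let $U=S+\beta W$ be a generic observation. For every attack there is a Borel function $\varphi\ge0$ with $\mathbb E\varphi(U)^2\le H^2$ such that*
$$D\le C\Big(\frac1M+\frac Q{M^2}\Big)+9\,\mathbb P\big(\mathbb E[\varphi(U)\mid S]>\beta a/32\big)+o(1),$$
*uniformly over attacks. Under the per-block constraint, $\varphi\le H$ almost everywhere.*

*Proof. Step 1: The coherent part of the attack.* Let $B^2=M\sum_kP_k$. Replace $g_k$ by zero wherever $|g_k|>B\sqrt N$. This changes $Y$ with probability at most $1/M$, so by (F2) it suffices to treat the truncated attack. Define
$$g(u)=\sum_k\mathbb E\,g_k(u,\theta_k),\qquad\varphi=|g|/\sqrt N,$$
$$f=\mathbb E[g(U)\mid S],\qquad\mu=\mathbb E[\varphi(U)\mid S].$$
The stated bounds on $\varphi$ follow from the inequalities of Jensen and Minkowski. Also $\varphi\le KB$ and $|f|\le\mu\sqrt N$.

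The coalitions are independent given $S$, so $\sum_kX_k=f+\xi$ with $\mathbb E|\xi|^2\le NQ$. With $\Gamma_1=M^{-1/2}\sum_mW_m$, we have
$$Y=aO\bar U+\Xi,\qquad \bar U=S+\beta\Gamma_1/\sqrt M,\qquad\Xi=f+\xi+Z .$$

*Step 2: The receiver.* Let $t=\lceil\log_2M\rceil$. Choose $\varepsilon\in(0,1)$ with $3t\varepsilon\le1/M$ and $KB\varepsilon/a\le\beta/(2\sqrt M)$. The receiver builds subspaces $\{0\}=V_0\subset\dots\subset V_t$, with orthogonal projections $\Pi_j$, and estimates
$$x_j=a^{-1}O^{\mathsf T}(I-\Pi_j)Y .$$

To obtain $V_{j+1}$, it simulates the attack near $x_j$. For each positive number of the form
$$\sigma^2=1+\beta^2-|x_j|^2/N+l\kappa_j/\sqrt N,\qquad l\in\mathbb Z,\quad |l|\le l_j, \tag{7}$$
it draws $n_j$ fresh standard Gaussians $W'$ and adjoins the vectors $g(x_j+\sigma W')$ to $V_j$. The parameters $n_j,\kappa_j,l_j$ are chosen in Step 4 and depend on neither $N$ nor the attack. Put $L_0=2$ and $L_{j+1}=L_j+n_j(2l_j+1)$.

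The output is $x_t$, projected as in (F2). The conditional mean does at least as well as this randomized estimate.

*Step 3: The errors lie in a Gaussian span.* We have
$$x_j-S=\beta\Gamma_1/\sqrt M+a^{-1}O^{\mathsf T}(I-\Pi_j)\Xi-O^{\mathsf T}\Pi_jO\bar U. \tag{8}$$
The vector $O^{\mathsf T}\Pi_jO\bar U$ is the projection of $\bar U$ onto $O^{\mathsf T}V_j$.

Condition on all the underlying randomness except $O$, including the receiver's Gaussians. By (8), $x_j$ and $V_{j+1}$ are then determined by $V_j$ and the restriction of $O^{\mathsf T}$ to $V_j+\operatorname{span}\Xi$. We may therefore reveal $O^{\mathsf T}$ along an adaptively chosen orthonormal sequence whose first $L_j-1$ vectors span a space containing $V_j+\operatorname{span}\Xi$.

By invariance of the law of $O$, each new image is uniform among the unit vectors orthogonal to the previous images. The images thus form a uniform orthonormal frame, independent of the variables conditioned on. After enlarging the probability space, this frame is the Gram–Schmidt orthonormalization of independent standard Gaussians $\Gamma_2,\Gamma_3,\dots$. Hence
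$$x_j-S=\beta\,\Gamma\alpha_j,\qquad\Gamma=(\Gamma_1,\dots,\Gamma_{L_j}),$$
where $\Gamma$ is a standard Gaussian matrix independent of $S$. The vector $\alpha_j$ may depend on $\Gamma$. The Gaussians drawn to form $V_{j+1}$ are independent of $(S,\Gamma,\alpha_j)$.

*Step 4: One round of cancellation.* Take $n_j=n(L_j,\varepsilon)$ from Lemma 3. The quantities $\Gamma^{\mathsf T}\Gamma/N-I$, $\Gamma^{\mathsf T}S/N$ and $|S|^2/N-1$ are $O(N^{-1/2})$ in probability, and their laws do not depend on the attack. So there is $R_j$ such that, except with probability $\varepsilon$,
$$\sup_{|\alpha|\le1}\Big||S+\beta\Gamma\alpha|^2/N-1-\beta^2|\alpha|^2\Big|\le R_j/\sqrt N .$$

Suppose this holds and $|\alpha_j|\le1/8$. With $l_j=\lceil R_j/\kappa_j\rceil$, some value in (7) is within $\kappa_j/\sqrt N$ of $\sigma_*^2=\beta^2(1-|\alpha_j|^2)$. In dimension $n_jN$, the relative entropy between the centered isotropic Gaussians with these two variances is $O(n_j\kappa_j^2/\beta^4)$.

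Choose $\kappa_j$ small. By Pinsker's inequality and a coupling, except with further probability $\varepsilon$, the $n_j$ arguments of $g$ used at that grid value have the form
$$x_j+\sigma_*W''=S+\beta\Big(\Gamma\alpha_j+\sqrt{1-|\alpha_j|^2}\,W''\Big),$$
with fresh standard Gaussians $W''$.

Apply Lemma 3, given $S$, to $F(w)=g(S+\beta w)/(KB\sqrt N)$ and $\alpha=\alpha_j\mathbf 1\{|\alpha_j|\le1/8\}$. Except with total probability $3\varepsilon$,
$$|\alpha_j|\le1/8\quad\text{implies}\quad|(I-\Pi_{j+1})f|\le\sqrt N\,\big(8|\alpha_j|\mu+KB\varepsilon\big). \tag{9}$$

*Step 5: Contraction.* Let $\nu=2\beta/\sqrt M+|\xi+Z|/(a\sqrt N)$. Then
$$\mathbb E\nu^2\le 8\beta^2/M+2(Q+1)/a^2\le C(1/M+Q/M^2).$$

With probability $1-o(1)$, the singular values of $\Gamma$ lie in $[\sqrt N/2,\,2\sqrt N]$ at every stage. Since $\bar U$ is independent of $\Gamma_2,\dots,\Gamma_{L_t}$, its projection onto their span is bounded in probability. So with probability $1-o(1)$, the first and last terms of (8) have total norm at most $\frac32\beta\sqrt{N/M}$ at every stage.

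On these events, (8) and (9) give
$$\beta|\alpha_0|\le2\mu/a+2\nu,\qquad\beta|\alpha_{j+1}|\le16|\alpha_j|\mu/a+2\nu\quad\text{if }|\alpha_j|\le1/8 .$$
Suppose also that $\mu\le\beta a/32$ and $\nu\le\beta/32$. By induction, $|\alpha_j|\le1/8$ and $|\alpha_{j+1}|\le|\alpha_j|/2+2\nu/\beta$ throughout. Therefore $\beta|\alpha_t|\le\beta/(8M)+4\nu\le5\nu$, and $|x_t-S|\le10\nu\sqrt N$.

By (F2), the distortion under the truncated attack is at most
$$100\,\mathbb E\nu^2+9\Big[\mathbb P(\mu>\beta a/32)+\mathbb P(\nu>\beta/32)+3t\varepsilon\Big]+o(1).$$
Markov's inequality for $\nu^2$ completes the proof. ∎

## Appendix C: A Sampling Lemma

The next lemma says that samples taken around a perturbed center nearly span the unperturbed mean. Two features are needed above. The error is controlled by a first moment, which leads to the exponent $q$. The constant $8$ does not depend on $L$, which permits any number of rounds.

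**Lemma 3.** *For every $L\ge1$ and $\varepsilon\in(0,1)$ there is $n=n(L,\varepsilon)$ with the following property in every dimension $N$. Let $F:\mathbb R^N\to\mathbb R^N$ be Borel with $|F|\le1$. Let $\Gamma$ be an $N\times L$ standard Gaussian matrix, and let $\alpha\in\mathbb R^L$ be random, arbitrarily dependent on $\Gamma$, with $|\alpha|\le1/8$. Let $W,W_1,\dots,W_n$ be independent standard Gaussians, independent of $(\Gamma,\alpha)$, and put*
$$F_i=F\Big(\Gamma\alpha+\sqrt{1-|\alpha|^2}\,W_i\Big).$$
*Then, with probability at least $1-\varepsilon$,*
$$\operatorname{dist}\big(\mathbb EF(W),\ \operatorname{span}\{F_1,\dots,F_n\}\big)\le8|\alpha|\,\mathbb E|F(W)|+\varepsilon .$$

*Proof.* Put $\eta=\varepsilon/7$ and $R=2^L/\sqrt\eta$. Fix an even integer $p>L$ with
$$2^{-p}(R\eta^{-L}+1)\le\eta. \tag{10}$$
The number $n$ is chosen in Step 4.

*Step 1: The residual is nearly orthogonal to a new sample.* Let $f=\mathbb EF(W)$, and let $v_i$ be its component orthogonal to $F_1,\dots,F_i$. Since $|F_{i+1}|\le1$,
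$$|v_i|^2-|v_{i+1}|^2\ge\langle v_i,F_{i+1}\rangle^2 .$$
Hence some deterministic $i$ with $0\le i<n$ has $\mathbb E\langle v_i,F_{i+1}\rangle^2\le1/n$. Put $v=v_i$ and $u=v/\max\{|v|,\eta\}$. It suffices to bound $|v|$. Note that $|v|=\langle u,f\rangle$ whenever $|v|\ge\eta$.

Define the smooth functions
$$\bar F(w)=\mathbb EF\big(\tfrac12w+\tfrac{\sqrt3}2W\big),\qquad m(w)=\eta+\mathbb E\big|F\big(\tfrac12w+\tfrac{\sqrt3}2W\big)\big|,\qquad r=\bar F/m .$$
Gaussian integration by parts and Bessel's inequality bound the Frobenius norms of $\nabla\bar F$ and $\nabla m$ by $1$. Hence $|r|\le1$ and $\|\nabla r\|_{\rm F}\le2/\eta$.

For $\omega\in\mathbb R^L$ with $|\omega|<1$, let
$$W_\omega=\Gamma\omega+\sqrt{1-|\omega|^2}\,W,\qquad\Theta(\omega)=\mathbb E_W\langle u,r(W_\omega)\rangle^p ,$$
where $\mathbb E_W$ averages over $W$ only.

Given $(\Gamma,\alpha)$, adding an independent $\mathcal N(0,\frac34I)$ vector to $\frac12W_{2\alpha}$ gives the law $\mathcal N(\Gamma\alpha,(1-|\alpha|^2)I)$ of a sample point. Using $|\langle u,r\rangle|\le1$, $m\ge\eta$ and Jensen's inequality, we obtain $\mathbb E\Theta(2\alpha)\le\eta^{-4}/n$. So, except with probability $\eta$,
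$$\Theta(2\alpha)\le\eta^{-5}/n. \tag{11}$$

*Step 2: $\Theta$ nearly vanishes to high order at $2\alpha$.* For $|\omega|\le1/2$, the derivative
$$\partial_lW_\omega=\Gamma_l-\omega_lW/\sqrt{1-|\omega|^2}$$
is an isotropic Gaussian with variance at most $4/3$. It is uncorrelated with $W_\omega$, and hence independent of it, as in the Maurey–Pisier argument [18]. Given $W_\omega$, the vector $\nabla r(W_\omega)\,\partial_lW_\omega$ is therefore a centered Gaussian with second moment at most $16/(3\eta^2)$. Its $p$-th moment is bounded in terms of $p$ and $\eta$ alone. Thus
$$\mathbb E\int_{|\omega|\le1/2}\big\|\nabla_\omega\, r(W_\omega)\big\|_{\rm F}^p\,d\omega$$
is bounded in terms of $L,p,\eta$.

Morrey's inequality states that, for a $C^1$ function $y$ on this ball and $p>L$,
$$|y(\omega)-y(\omega')|^p\le C_{L,p}\,|\omega-\omega'|^{p-L}\int|\nabla y|^p .$$
Apply it to $y(\omega)=\langle u,r(W_\omega)\rangle$, take $\mathbb E_W$, and use $|u|\le1$ and Markov's inequality. Except with probability $\eta$,
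$$\Theta(\omega)\le2^p\,\Theta(2\alpha)+C'|\omega-2\alpha|^{p-L}\qquad\text{for all real }|\omega|\le1/2, \tag{12}$$
where $C'$ depends only on $L,p,\eta$.

*Step 3: Analytic continuation, with a bound independent of $p$.* Write $\Theta(\omega)=\langle u^{\otimes p},\Psi(\omega)\rangle$, where $\Psi(\omega)=\mathbb E_W\,r(W_\omega)^{\otimes p}$.

Let $\mathsf H_d$ be the orthonormal Hermite polynomials, and $\mathsf H_\kappa$ their products over a multi-index $\kappa$. For $y\in\mathbb R^L$ and a standard Gaussian scalar $w$, the generating function gives
$$\mathbb E_w\,\mathsf H_d\Big(y\cdot\omega+\sqrt{1-|\omega|^2}\,w\Big)=\sum_{|\kappa|=d}\sqrt{d!/\kappa!}\;\omega^\kappa\,\mathsf H_\kappa(y).$$
The right side is a polynomial in $\omega$. For $\omega\in\mathbb C^L$ and standard Gaussian $y$, its squared $L^2$ norm is $|\omega|^{2d}$, and different values of $d$ give orthogonal functions.

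Expand $r^{\otimes p}$ in Hermite polynomials and apply this identity to each row of $\Gamma$. Since $|r^{\otimes p}|\le1$, we obtain a series for $\Psi$ whose terms are polynomials in $\omega$, are orthogonal in $L^2(\Gamma)$, and have total squared norm at most $1$ throughout the complex unit ball.

The series converges in $L^2$ over $\Gamma$ and the ball. A subsequence of partial sums therefore converges almost surely in $L^2$ of the ball, and hence locally uniformly, to a holomorphic function. Almost surely this function equals $\Psi$ at all rational real points, and so at all real points by continuity. We keep the name $\Psi$ for it.

By the mean value inequality on balls of radius $1/2$ in $\mathbb C^L$, the supremum of $|\Psi|^2$ over $|\omega|\le1/2$ is at most $4^L$ times its average over the unit ball. That average has expectation at most $1$. So, except with probability $\eta$, the function $\Theta$ extends holomorphically with
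$$|\Theta(\omega)|\le R\qquad\text{for all complex }|\omega|\le1/2. \tag{13}$$

*Step 4: The Schwarz lemma.* There is $\zeta>0$, depending only on $R,C',L,p,\eta$, with the following property. Suppose $y$ is holomorphic on $|z|<1/2$ with $|y|\le R$, and that for some $z_0\in[0,1/4]$,
$$|y(z)|\le\zeta+C'|z-z_0|^{p-L}\qquad\text{for all real }|z|<1/2 .$$
Then $|y(0)|\le R(2z_0)^{p-L}+\eta^p$.

Indeed, otherwise take counterexamples with $\zeta\to0$. By Montel's theorem, along a subsequence the points $z_0$ converge and the functions converge locally uniformly. The limit function has a zero of order at least $p-L$ at the limit point $z_0$. The Schwarz lemma bounds its modulus at $0$ by $R(2z_0)^{p-L}$, a contradiction.

Choose $n\ge2^p\eta^{-5}/\zeta$. When (11)–(13) hold, apply this property to $y(z)=\Theta(z\alpha/|\alpha|)$ with $z_0=2|\alpha|$, using any unit direction if $\alpha=0$. This gives
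$$\mathbb E_W\langle u,r(W)\rangle^p=\Theta(0)\le R\,(4|\alpha|)^{p-L}+\eta^p .$$

*Step 5: Conclusion.* Put $\lambda=8|\alpha|+2\eta$. By Markov's inequality and (10),
$$\mathbb P_W\big(|\langle u,r(W)\rangle|>\lambda\big)\le R\,2^{-(p-L)}(2\eta)^{-L}+2^{-p}\le\eta .$$
Since $f=\mathbb E[m(W)r(W)]$ and $m\le1+\eta$,
$$\langle u,f\rangle\le\lambda\big(\eta+\mathbb E|F(W)|\big)+(1+\eta)\eta\le8|\alpha|\,\mathbb E|F(W)|+7\eta .$$
Either $|v|<\eta$ or $|v|=\langle u,f\rangle$, so the claim holds with probability at least $1-3\eta$. ∎

## Appendix D: A Hypercontractive Tail Bound

We use two published results. In both, $S$ and $W$ are independent standard Gaussians in any dimension.

*Nelson [15].* If $0<\rho<1$ and $y$ is square integrable for the standard Gaussian measure, then $s\mapsto\mathbb E\,y(\rho s+\sqrt{1-\rho^2}\,W)$ has Gaussian $L^{1+\rho^{-2}}$ norm at most $\|y\|_2$.

*Lehec [17, Theorem 3].* If $F$ is smooth and positive, $\mathbb EF(S)<\infty$ and $\nabla^2\log F\succeq-\kappa I$, then for every $t>1$,
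$$\mathbb P\big(F(S)>t\,\mathbb EF(S)\big)\le\frac{C_*\max\{1,\kappa\}}{t\sqrt{\log t}},$$
where $C_*$ is an absolute constant.

**Lemma 4.** *Let $\varphi\ge0$ satisfy $\mathbb E\varphi(S+\beta W)^2\le H^2$, and let $\mu(s)=\mathbb E\varphi(s+\beta W)$. Then $\mathbb P(\mu(S)>y)\le C\psi(H/y)$ for every $y>0$.*

*Proof.* We may assume that $y\ge eH$ and that $\varphi$ is not almost everywhere zero. Since $\rho(S+\beta W)=\rho S+\sqrt{1-\rho^2}\,W$, Nelson's theorem gives $\mathbb E\mu(S)^q\le H^q$.

The function $\mu(s)e^{|s|^2/(2\beta^2)}$ is an everywhere finite Laplace transform of a positive measure, so it is smooth and log-convex. Hence $F=\mu^q$ satisfies $\nabla^2\log F\succeq-(q/\beta^2)I$. Apply Lehec's inequality with $t=(y/H)^q$. ∎

## References

[1] E. Akyol, K. Rose, T. Başar and C. Langbort, "Optimal communication strategies in networked cyber-physical systems with adversarial elements," arXiv:1701.08058, 2017.

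[2] E. Akyol, K. Rose and T. Başar, "Gaussian sensor networks with adversarial nodes," *Proc. IEEE ISIT*, 2013.

[3] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[4] T. Başar, "The Gaussian test channel with an intelligent jammer," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[5] S. Shafiee and S. Ulukus, "Mutual information games in multi-user channels with correlated jamming," arXiv:cs/0601110, 2006.

[6] A. J. Budkuley, B. K. Dey and V. M. Prabhakaran, "Correlated jamming in a joint source channel communication system," arXiv:1404.5055, 2014.

[7] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games Econ. Behav.*, vol. 21, 1997.

[8] V. Anantharam and V. Borkar, "Common randomness and distributed control: A counterexample," *Systems Control Lett.*, vol. 56, 2007.

[9] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

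[10] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, 1975.

[11] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[12] Y. V. Fyodorov, "A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise," arXiv:1805.06982, 2018.

[13] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[14] S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[15] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, pp. 211–227, 1973.

[16] R. Eldan and J. R. Lee, "Regularization under diffusion and anti-concentration of the information content," arXiv:1410.3887, 2014.

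[17] J. Lehec, "Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup," *Ann. Fac. Sci. Toulouse Math.*, vol. 25, pp. 191–204, 2016; arXiv:1505.04083.

[18] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
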